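# Optimal Label Complexity for Active Huber Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the label complexity of active Huber regression up to absolute constants, both with and without adaptivity. A design $A\in\mathbb R^{n\times d}$ of rank $r$ is known, an arbitrary response is read through coordinate queries, and the goal is a $(1+\varepsilon)$-approximate minimizer. Put $L=1+\log(n/r)/\log(1/\varepsilon)$. For every $n$, $r$, and $\varepsilon\le 1/800$, the optimal number of labels is
$$\Theta\Big(\min\Big\{n,\frac{rL}{\varepsilon^2}\Big\}\Big)\ \text{ nonadaptively},\qquad \Theta\Big(\min\Big\{n,\frac r{\varepsilon^2}+\frac{rL}{\varepsilon}\Big\}\Big)\ \text{ adaptively}.$$
The previous bounds were $O(r\log^6 n+r\varepsilon^{-2}\log^4 n)$ and $\Omega(\min\{n,r/\varepsilon^2\})$. Our adaptive algorithm needs $O(\log\log(1/\varepsilon))$ rounds. In the nonadaptive model we also obtain the optimal dependence on the failure probability $\delta$ whenever $\log(1/\delta)\le5\sqrt{n/r}$. The main tool is a sampling inequality for Lipschitz functions that are constant outside a window. Its proof replaces chaining by one smoothing step under a heavy-tailed Gibbs measure and loses no logarithmic factor.

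## 1 Introduction

Huber's loss [7] treats small residuals as least squares does and large residuals as least absolute deviations does. In active regression, the features of all $n$ examples are given but each response must be requested separately. We ask how many requests are needed to minimize the total loss approximately, with no assumption on the responses.

For squared loss, $O(r/\varepsilon)$ labels suffice [4]. For absolute loss, $\widetilde O(r/\varepsilon^2)$ suffice [3, 15]. For the Huber loss, Musco, Musco, Woodruff, and Yasuda obtained $\widetilde O(r^{4-2\sqrt2}\operatorname{poly}(1/\varepsilon))$ [13]. The best bounds we know of are those of the recent manuscript [14]. It gives a nonadaptive algorithm using
$$O\big(r\log^6(2n)+r\varepsilon^{-2}\log^4(2n)\big) \tag{1.1}$$
labels and proves that every algorithm needs $\Omega(\min\{n,r/\varepsilon^2\})$. These bounds do not decide whether the complexity keeps growing with $n$, or whether adaptivity helps.

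The logarithms in (1.1) have three sources: chaining, a separate score vector at every dyadic scale, and an independently sampled pilot. A sharp bound has to replace all three.

**Our results.** The pool size enters the answer through
$$L:=1+\frac{\log(n/r)}{\log(1/\varepsilon)}. \tag{1.2}$$
Subject to the trivial cap $n$, the nonadaptive complexity is $\Theta(rL/\varepsilon^2)$ and the adaptive complexity is $\Theta(r/\varepsilon^2+rL/\varepsilon)$. Since $L\le\log_2(2n/r)$ for $\varepsilon\le1/2$, both bounds improve (1.1), and neither contains a factor $\log r$.

The rate $r/\varepsilon^2$ is therefore attainable nonadaptively exactly when $n/r\le\varepsilon^{-O(1)}$. It is attainable adaptively exactly when $n/r\le\varepsilon^{-O(1/\varepsilon)}$. Adaptivity saves a factor $\Theta(\min\{L,1/\varepsilon\})$.

Both algorithms sample only the difference between the true loss and the loss against a pilot's predictions. In each coordinate this difference is constant on either side of a bounded window. Proposition 3.5 controls sums of such functions using design-only scores of total mass $O(rL)$. The adaptive algorithm also learns a small set of rows outside which the objective has curvature, and it samples the other rows more sparsely.

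Working around a constant-factor pilot follows [13, 14]. Our pilot is built from the linear-size $\ell_1$ sparsifiers of Reis and Rothvoss [16]. The $r/\varepsilon^2$ term of the adaptive lower bound is taken from [14]. Section 6 records the origins of the other tools.

Both lower bounds involving $L$ use a design with $\Theta(rL)$ groups of rows that barely interact. A nonadaptive algorithm must be ready to estimate a small bias in every group. An adaptive algorithm must still search every group for a few nonzero labels.

**Organization.** Section 2 states the results. Sections 3 and 4 prove the two upper bounds, and Section 5 proves the lower bounds. Section 6 discusses earlier work and what remains open. Appendix A contains the scalar calculations and the pilot weights.

## 2 Problem, model, and main results

Let $H(t)=t^2/2$ for $|t|\le1$ and $H(t)=|t|-1/2$ otherwise. For $\kappa>0$ write $H_\kappa(t):=\kappa H(t/\kappa)$. Given $A$ with rows $a_j^{\mathsf T}$, put $F_b(x):=\sum_{j=1}^nH(a_j^{\mathsf T}x-b_j)$. As in [14], an output $\widehat x$ *succeeds* if
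$$F_b(\widehat x)^{1/2}\le(1+\varepsilon)\min_xF_b(x)^{1/2}. \tag{2.1}$$
The cost $Q$ is the number of distinct coordinates of $b$ that are read. Computation is unrestricted. An algorithm is *nonadaptive* if its query set is determined by $A$, the parameters, and its random seed. We assume $r=\operatorname{rank}(A)\ge1$. The letters $C,c$ denote positive absolute constants, and $L$ is as in (1.2).

**Theorem 2.1 (Nonadaptive upper bound).** *Let $0<\varepsilon,\delta<1/2$. There is a nonadaptive algorithm that reads at most*
$$\min\{n,\ CrL\varepsilon^{-2}\log(1/\delta)\}$$
*labels and, for every fixed $b$, succeeds with probability at least $1-\delta$.*

**Theorem 2.2 (Adaptive upper bound).** *Let $0<\varepsilon<1/2$. There is an algorithm that reads at most*
$$\min\{n,\ C(r\varepsilon^{-2}+rL\varepsilon^{-1})\}$$
*labels in $O(\log\log(4/\varepsilon))$ rounds and, for every fixed $b$, succeeds with probability at least $0.99$.*

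Both label bounds are tight.

**Theorem 2.3 (Matching lower bounds).** *Let $1\le r\le\min\{n,d\}$ and $0<\varepsilon\le1/800$. Each statement below holds for some $A\in\mathbb R^{n\times d}$ of rank $r$.*

*(a) Every algorithm that succeeds with probability $0.99$ for each $b$ has*
$$\sup_b\mathbb EQ\ge c\min\{n,\ r\varepsilon^{-2}+rL\varepsilon^{-1}\}.$$

*(b) Given $\delta\le0.01$ with $\log(1/\delta)\le5\sqrt{n/r}$, every nonadaptive algorithm that succeeds with probability $1-\delta$ for each $b$ has*
$$\mathbb EQ\ge c\min\{n,\ rL\varepsilon^{-2}\log(1/\delta)\}.$$

The value $\delta=0.01$ is always allowed in (b), so the three theorems give the following.

**Corollary 2.4 (Minimax label complexity).** *Let $\varepsilon\le1/800$ and require success probability $0.99$. Over $n\times d$ designs of rank $r$, the minimax expected number of labels is $\Theta(\min\{n,rL/\varepsilon^2\})$ for nonadaptive algorithms and $\Theta(\min\{n,r/\varepsilon^2+rL/\varepsilon\})$ for adaptive algorithms.*

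Dividing $A$ and $b$ by $\kappa$ gives the same results for $H_\kappa$.

**Proof mechanism.** Up to an additive $O(\varepsilon)$ fraction of the optimum, the excess loss controls $\varepsilon$ times a Huber loss of width $\varepsilon$. The sampled functions have windows of width at least one. This gap lets one layer of scores, of mass $O(r)$, cover scales that differ by a factor $1/\varepsilon$. Hence $O(L)$ layers suffice.

## 3 The nonadaptive upper bound

We construct the scores, prove the sampling inequality, and then combine it with a pilot. In Sections 3.1 and 3.2, $I$ is any set of at most $n$ indices and $Y\subseteq\mathbb R^I$ is any subspace of dimension at most $r$. Write $\Phi_S(t):=\sum_{j\in S}H(t_j)$ and $\Phi:=\Phi_I$. For random vectors, $\mathrm{KL}(\cdot\|\cdot)$ denotes the relative entropy of their laws.

### 3.1 Gibbs layers and label-oblivious scores

Let
$$\psi(t):=\min\{t^2,|t|^{1/2}\},\qquad \mathcal U:=\{1,2,4,\dots\}.$$
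The sublinear growth of $\psi$ allows us to sum over all window sizes at constant cost, as in part (iv) below. The proof is in Appendix A.1.

**Lemma 3.1 (Scalar inequalities).** *Let $y,t\in\mathbb R$.*

*(i) For $f\in\{H_\kappa,\psi\}$, one has $f(y+t)+f(y-t)\le2f(y)+2f(t)$.*

*(ii) For $\lambda\ge1$, one has $\lambda H(t)\le H(\lambda t)\le\lambda^2H(t)$. Also $|t|-\kappa/2\le H_\kappa(t)\le|t|$ and $\min\{t^2,|t|\}\le2H(t)$.*

*(iii) If $|y|\le1/2$, then $H(y+t)-H(y)-H'(y)t\ge H(t)/2$.*

*(iv) For $\sigma\ge1$, one has $\sum_{U\in\mathcal U}U\sigma\,\psi(t/(U\sigma))\le12H(t)$.*

A *layer* is a random vector in $Y$ whose coordinates are small and whose law changes little under translation.

**Lemma 3.2 (Balanced layer).** *Fix $S\subseteq I$, $T,\nu>0$, and $0<\theta\le1/2$. For $s\in[0,\infty)^S$ put $\sigma(s_j):=\max\{1,2\theta s_j\}$ and*
$$V(y):=\nu\sum_{j\in I}\psi(y_j)+\sum_{j\in S}\min\{1,s_j\}\,\sigma(s_j)\,\psi\big(y_j/\sigma(s_j)\big).$$
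*Let $\eta$ have density proportional to $e^{-V/T}$ on $Y$. Then*
$$T\,\mathrm{KL}(\eta+t\,\|\,\eta)\le V(t)\qquad(t\in Y). \tag{3.1}$$
*Moreover, $s$ can be chosen so that $\sum_js_j\le2rT/\theta$ and*
$$\sigma(s_j)\,\mathbb E\,\psi\big(\eta_j/\sigma(s_j)\big)\le\theta\max\{1,s_j\}\qquad(j\in S). \tag{3.2}$$

*Proof.* If $Y=\{0\}$, take $\eta=0$ and $s=0$. Otherwise the $\nu$-term makes the density integrable, with all moments finite. The relative entropy in (3.1) equals $\mathbb E[V(\eta+t)-V(\eta)]/T$. Since $\eta$ is symmetric, Lemma 3.1(i) gives (3.1).

For $0<\lambda<1$ we have $V(\lambda y)\le\sqrt\lambda\,V(y)$. A change of variables and Jensen's inequality give
$$\lambda^{-\dim Y}=\mathbb E\,e^{(V(\eta)-V(\lambda\eta))/T}\ge e^{(1-\sqrt\lambda)\mathbb EV(\eta)/T}.$$
Taking logarithms and letting $\lambda\uparrow1$ shows that $\mathbb EV(\eta)\le2rT$ for every $s$.

Let $\theta m_j(s)$ be the left side of (3.2). It is continuous in $s$ by dominated convergence. Fix $B>2rT/\theta$. Map $[0,B]^S$ to itself by replacing each $s_j$ with the projection of $s_j+m_j(s)-\max\{1,s_j\}$ onto $[0,B]$. Brouwer's theorem provides a fixed point, at which
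$$s_j>0\ \Rightarrow\ m_j\ge\max\{1,s_j\},\qquad s_j<B\ \Rightarrow\ m_j\le\max\{1,s_j\}.$$
The first implication gives
$$\theta\sum_js_j\le\theta\sum_j\min\{1,s_j\}m_j\le\mathbb EV(\eta)\le2rT.$$
Hence every $s_j<B$, and the second implication is (3.2). □

We now stack layers at geometrically increasing temperatures, retiring each row once it has contributed unit weight.

**Lemma 3.3 (Layered scores).** *Fix $\Lambda\ge2$ and $0<\theta\le1/2$. Put $K:=\lceil\log_\Lambda(n/r)\rceil$ and $T_k:=\theta\Lambda^k$. There are scores $\pi\in(0,1]^I$ with $\sum_j\pi_j\le(2K+3)r$, and random vectors $\eta^0,\dots,\eta^K$ in $Y$, such that*
$$\sum_{k=0}^K\sum_{U\in\mathcal U}UT_k\,\mathrm{KL}(U\eta^k+t\,\|\,U\eta^k)\le36\,\Phi(t)\qquad(t\in Y). \tag{3.3}$$
*In addition, each $j$ with $\pi_j<1$ has a layer $k=k(j)$ for which, with $\sigma_j:=\max\{1,2T_k\pi_j\}$,*
$$\theta\le T_k\pi_j\le\theta\Lambda,\qquad \mathbb E\min\{(\eta^k_j)^2,\sigma_j^2\}\le\sigma_jT_k\pi_j\le\sigma_j^2/2. \tag{3.4}$$

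*Proof.* Start with $S_0=I$. For $k=0,\dots,K$, apply Lemma 3.2 to $S_k$ and $T_k$ with $\nu=1/(K+1)$. This gives $s_k,V_k,\eta^k$ with $\sum_js_{k,j}\le2r\Lambda^k$. Set $s_{k,j}=0$ outside $S_k$, and put
$$w_{k,j}:=\min\{1,s_{k,j}\},\qquad S_{k+1}:=\Big\{j:\sum_{l\le k}w_{l,j}<1\Big\}.$$
Then $\sum_kw_{k,j}<2$ for every $j$. By (3.1), the left side of (3.3) is at most $\sum_{k,U}UV_k(t/U)$. By Lemma 3.1(iv), this is at most $12(1+2)\Phi(t)$.

Say that layer $k$ *serves* $j$ if $j\in S_k$ and $s_{k,j}\le\Lambda$. Let $\pi_j$ be the minimum of $1$ and the numbers $\max\{1,s_{k,j}\}\Lambda^{-k}$ over the layers serving $j$. If $\pi_j<1$, let $k(j)$ attain the minimum. For this layer, $T_k\pi_j=\theta\max\{1,s_{k,j}\}$ and $\sigma_j=\sigma(s_{k,j})$. Thus (3.4) follows from (3.2) and $\min\{t^2,1\}\le\psi(t)$.

To bound the mass, we claim that
$$\pi_j\le\max\{1,s_{k,j}\}\Lambda^{-k}\qquad(k\le K,\ j\in S_k). \tag{3.5}$$
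This is immediate if $k=0$ or if layer $k$ serves $j$. Otherwise $k\ge1$ and $s_{k,j}>\Lambda$. Membership in $S_k$ forces $s_{k-1,j}<1$, so layer $k-1$ serves $j$. Hence $\pi_j\le\Lambda^{1-k}<s_{k,j}\Lambda^{-k}$, which proves (3.5).

If $j\notin S_{K+1}$, then (3.5) gives
$$\pi_j\le\sum_kw_{k,j}\pi_j\le\sum_ks_{k,j}\Lambda^{-k}.$$
These rows have total score at most $2r(K+1)$. If $j\in S_{K+1}$, then $s_{K,j}<1$ and $\pi_j\le\Lambda^{-K}\le r/n$. These rows have total score at most $r$. □

### 3.2 Centered preservation by smoothing

Call $\phi:\mathbb R\to\mathbb R$ a *$(g,u)$-ramp* if $\phi(0)=0$, $\phi$ is $g$-Lipschitz, and $\phi$ is constant on each of $(-\infty,-u]$ and $[u,\infty)$. A ramp need not be monotone.

The next lemma compares a ramp with a smoothed function by contraction, so that smoothing creates no approximation error.

**Lemma 3.4 (One-step smoothing).** *Let $\zeta$ be a random vector in $Y$ with $D(t):=\mathrm{KL}(\zeta+t\|\zeta)$ finite on $Y$. For $j$ in a subset of $I$, let $f_j$ be a $(g_j,u_j)$-ramp, and suppose $\mathbb E\min\{\zeta_j^2,u_j^2\}\le q_j\le u_j^2/2$. For independent uniform signs $\xi_j$ and any $\tau>0$,*
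$$\mathbb E\sup_{t\in Y}\Big\{\sum_j\xi_jf_j(t_j)-\tau D(t)-\frac8\tau\sum_jg_j^2\big(\min\{t_j^2,u_j^2\}+q_j\big)\Big\}\le0.$$

*Proof.* Let $\chi_j(y)$ be $2g_j$ times the projection of $y$ onto $[-2u_j,2u_j]$, and put $\overline\chi_j(y):=\mathbb E\chi_j(y+\zeta_j)$. The hypothesis gives $\mathbb P(|\zeta_j|\le u_j)\ge1/2$. Hence $\overline\chi_j$ is nondecreasing and has slope at least $g_j$ on $(-u_j,u_j)$. Therefore
$$|f_j(y)-f_j(y')|\le|\overline\chi_j(y)-\overline\chi_j(y')|\qquad(y,y'\in\mathbb R).$$
For one uniform sign $\xi$, a bounded function $f$, and a function $h$ bounded above,
$$\mathbb E\sup_t\{h(t)+\xi f(t)\}=\tfrac12\sup_{t,t'}\{h(t)+h(t')+|f(t)-f(t')|\}.$$
We may thus replace each $f_j$ by $\overline\chi_j$, one index at a time, without decreasing the expectation in the lemma.

Put
$$G(y):=\sum_j\Big(\frac{\xi_j\chi_j(y_j)}{\tau}-\frac{\chi_j(y_j)^2}{2\tau^2}\Big).$$
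Since $\cosh x\le e^{x^2/2}$, we have $\mathbb E_\xi e^{G(y)}\le1$ for each $y$. The variational inequality for relative entropy, followed by Jensen's inequality, gives
$$\mathbb E_\xi\sup_t\{\mathbb E_\zeta G(\zeta+t)-D(t)\}\le\mathbb E_\xi\log\mathbb E_\zeta e^{G(\zeta)}\le0. \tag{3.6}$$
Finally, $\min\{(x+y)^2,4u^2\}\le4\min\{x^2,u^2\}+4\min\{y^2,u^2\}$. Hence
$$\mathbb E\chi_j(t_j+\zeta_j)^2\le16g_j^2\big(\min\{t_j^2,u_j^2\}+q_j\big).$$
Multiplying (3.6) by $\tau$ proves the lemma. □

To *sample at rates $M\pi$* means to put $p_j:=\min\{1,M\pi_j\}$ and draw independent weights $\omega_j$, equal to $1/p_j$ with probability $p_j$ and to zero otherwise.

**Proposition 3.5 (Ramp transfer).** *For $\Lambda\ge2$ there are score vectors $\pi^{\rm lin}$ and $\pi^{\rm quad}$, depending only on $(Y,n,r,\Lambda)$ and each of mass at most $r(5+2\log_\Lambda(n/r))$, with the following property. Let $\phi_j$ be fixed $(g_j,u_j)$-ramps with $g_j\le1\le u_j$. Let $0<\alpha\le1\le M$, and put $X(t):=\sum_j(\omega_j-1)\phi_j(t_j)$. Then*
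$$\mathbb E\sup_{t\in Y}\{|X(t)|-\alpha P(t)\}\le\frac C{\alpha M}\sum_jg_j^2u_j \tag{3.7}$$
*in each of the following cases.*

*(a) The rates are $M\pi^{\rm lin}$ and $P(t)=\sum_jH_{1/\Lambda}(t_j)$.*

*(b) The rates are $M\pi^{\rm quad}$, $P=\Phi$, and $\alpha^2M\ge2^{16}\Lambda$.*

*Proof.* Take the scores of Lemma 3.3, with $\theta=1/2$ in (a) and $\theta=1/(2\Lambda)$ in (b). The suprema for $X$ and $-X$ are both nonnegative, so it suffices to treat $X$. Rows with $p_j=1$ contribute nothing to $X$ and are omitted from the sums over $j$ below. The remaining rows have $\pi_j<1$ and $p_j=M\pi_j$.

In case (a), replace $\phi_j$ by $\Lambda\phi_j(\cdot/\Lambda)$ and $t$ by $\Lambda t$. Both sides of (3.7) are multiplied by $\Lambda$, and we may assume $P=\Phi$ and $u_j\ge\Lambda$. Writing $T^{(j)}:=T_{k(j)}$, we obtain from (3.4)
$$\text{(a)}\quad\sigma_j=2T^{(j)}\pi_j\le\Lambda;\qquad\qquad\text{(b)}\quad\sigma_j=1,\quad T^{(j)}\pi_j\ge\frac1{2\Lambda}. \tag{3.8}$$
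In both cases $\sigma_j\le u_j$. Choose $U_j\in\mathcal U$ with $\overline u_j:=U_j\sigma_j\in[u_j,2u_j)$.

*Symmetrization.* Define
$$v_j(y):=\frac{\alpha g_j}{4}\cdot\frac{\min\{y^2,\overline u_j^2\}}{\overline u_j}\le\frac\alpha2H(y).$$
Then $\widetilde\phi_j:=\phi_j+v_j/2$ is a $(2g_j,\overline u_j)$-ramp. Let $\omega'$ be an independent copy of $\omega$, and put $\beta_j:=|\omega_j-\omega'_j|$. Since $\omega_j+\omega_j'\ge\beta_j$,
$$(\omega_j-\omega_j')\phi_j-\omega'_jv_j\le(\omega_j-\omega'_j)\widetilde\phi_j-\beta_jv_j/2.$$
The left side has mean $(\omega_j-1)\phi_j-v_j$ over $\omega'$. Jensen's inequality and the symmetry of $\omega_j-\omega_j'$ therefore give
$$\mathbb E\sup_t\{X(t)-\alpha\Phi(t)\}\le\mathbb E\sup_t\Big\{\sum_j\xi_j\beta_j\widetilde\phi_j(t_j)-\frac12\sum_j\beta_jv_j(t_j)-\frac\alpha2\Phi(t)\Big\}. \tag{3.9}$$

*Smoothing.* Condition on $\beta$, and group the rows by the pair $(k,U)=(k(j),U_j)$. Apply Lemma 3.4 to each group with
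$$\zeta=U\eta^k,\qquad\tau=\alpha UT_k/72,\qquad f_j=\beta_j\widetilde\phi_j,\qquad q_j=\overline u_jUT_k\pi_j.$$
Its hypothesis, with window $\overline u_j$, is (3.4) multiplied by $U^2$. By (3.3), the terms $\tau D(t)$ sum over all groups to at most $\alpha\Phi(t)/2$. Since $\beta_j^2=\beta_j/(M\pi_j)$, the remaining term charged to row $j$ is
$$\frac{2304\,g_j^2\beta_j}{\alpha M}\left(\frac{\min\{t_j^2,\overline u_j^2\}}{U_jT^{(j)}\pi_j}+\overline u_j\right). \tag{3.10}$$

In case (a), (3.8) bounds the inner fraction by $2\overline u_j$. In case (b), it bounds that fraction by $2\Lambda\min\{t_j^2,\overline u_j^2\}/\overline u_j$. The resulting contribution to (3.10) is then at most $\beta_jv_j(t_j)/2$, because $\alpha^2M\ge2^{16}\Lambda$.

In both cases (3.10) is at most $\beta_jv_j(t_j)/2+Cg_j^2\beta_ju_j/(\alpha M)$. Sum the conclusions of Lemma 3.4 over the groups and substitute into (3.9). Since $\mathbb E\beta_j\le2$, we obtain (3.7). □

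### 3.3 Pilot, surrogate, and algorithm

From now on $I=[n]$, $Y$ is the column space of $A$, and $F(y):=\Phi(y-b)$ for $y\in Y$. Returning $y$ means returning any $x$ with $Ax=y$. Fix a minimizer $y_*$ and write
$$F_*:=F(y_*),\qquad\mathcal E(y):=F(y)-F_*,\qquad z:=y_*-b,\qquad N_*:=\{j:|z_j|>1/2\}.$$
Any $y$ with $\mathcal E(y)\le2\varepsilon F_*$ satisfies (2.1).

**Lemma 3.6 (Growth).** *We have $|N_*|\le8F_*$. For $y=y_*+t\in Y$ and $0<\varepsilon\le1/2$,*
$$\Phi(t)\le2\mathcal E(y)+4F_*,\qquad\Phi_{N_*^c}(t)\le2\mathcal E(y),\qquad\varepsilon\sum_jH_\varepsilon(t_j)\le3\mathcal E(y)+8\varepsilon F_*.$$

*Proof.* Each row of $N_*$ contributes more than $1/8$ to $F_*$. The first inequality follows from Lemma 3.1(i). Optimality of $y_*$ gives $\sum_jH'(z_j)t_j=0$, so
$$\mathcal E(y)=\sum_j\big[H(z_j+t_j)-H(z_j)-H'(z_j)t_j\big].$$
Every summand is nonnegative, and Lemma 3.1(iii) gives the second inequality. For the third, use $\varepsilon H_\varepsilon\le H$ outside $N_*$ and $H_\varepsilon\le H+1/2$ on $N_*$. This bounds the sum by $2\mathcal E(y)+\varepsilon(2\mathcal E(y)+8F_*)$. □

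**Lemma 3.7 (Label-oblivious pilot).** *There is a nonadaptive procedure that reads $O(r\log(2n/r))$ labels and returns $y_0\in Y$ with $\Phi(y_*-y_0)\le CF_*$, except with probability $10^{-3}$.*

*Proof.* Lemma A.3 gives a random vector $w\ge0$, with law depending only on $Y$, that has $O(r\log(2n/r))$ nonzero entries. It satisfies $\mathbb Ew_j\le514$, and $\Phi_w(t):=\sum_jw_jH(t_j)\ge\Phi(t)$ for all $t\in Y$.

Let $y_0$ minimize $\Phi_w(y-b)$ over $Y$. The minimum is attained because this function is coercive in the sampled coordinates. Then
$$\Phi(y_*-y_0)\le\Phi_w(y_*-y_0)\le2\Phi_w(z)+2\Phi_w(y_0-b)\le4\Phi_w(z).$$
The right side has mean at most $2056F_*$, and Markov's inequality finishes the proof. □

Given $y_0$ and sampling weights $\omega$, define the *surrogate*
$$\widehat F(y):=\Phi(y-y_0)+\sum_j\omega_j\big[H(y_j-b_j)-H(y_j-y_{0,j})\big],\qquad\widehat{\mathcal E}:=\widehat F-\min_Y\widehat F. \tag{3.11}$$
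Beyond the pilot, only labels with $\omega_j\ne0$ are needed. Each bracket is bounded, so $\widehat F$ is continuous and coercive, although it need not be convex.

Put $e:=y_*-y_0$ and
$$\phi_j(x):=\tfrac12\big[H(z_j+x)-H(e_j+x)-H(z_j)+H(e_j)\big].$$
With $X$ as in Proposition 3.5, we have the identity
$$\widehat F(y)-\widehat F(y_*)-\mathcal E(y)=2X(y-y_*). \tag{3.12}$$
Let $\mu_j:=\max\{|z_j|,|e_j|\}$. Since $H'$ is the projection onto $[-1,1]$, the function $\phi_j$ is a ramp with $g_j=\min\{1,\mu_j\}$ and $u_j=1+\mu_j$. Also $g_j^2u_j\le4H(\mu_j)$. On the pilot event, therefore,
$$\sum_jg_j^2u_j\le4F_*+4\Phi(e)\le CF_*. \tag{3.13}$$

Call the surrogate *$\gamma$-accurate* if the absolute value of (3.12) is at most $\mathcal E(y)/2+\gamma F_*$ for all $y\in Y$. In that case $0\le\widehat{\mathcal E}(y_*)\le\gamma F_*$, and hence
$$\tfrac12\mathcal E(y)-\gamma F_*\le\widehat{\mathcal E}(y)\le\tfrac32\mathcal E(y)+2\gamma F_*\qquad(y\in Y). \tag{3.14}$$

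**Nonadaptive algorithm.** Let $B$ be a large absolute constant. If the bound in Theorem 2.1 equals $n$, read every label and minimize exactly. Otherwise proceed as follows.

1. Compute $\pi^{\rm lin}$ for $\Lambda=1/\varepsilon$.
2. Prepare an odd number $\Theta(\log(1/\delta))$ of independent trials. In each, draw pilot weights and an independent sample $\omega$ at rates $B\varepsilon^{-2}\pi^{\rm lin}$. Reset $\omega$ to zero if its support exceeds $1000$ times its expected size.
3. Read all the selected labels. Form $y_0$ and $\widehat{\mathcal E}$ for each trial.
4. Return a minimizer of the pointwise median of the functions $\widehat{\mathcal E}$.

*Proof of Theorem 2.1.* Each trial reads $O(rL/\varepsilon^2)$ labels, because $\log(2n/r)\le L\log(1/\varepsilon)$. No query depends on a label.

Fix a trial, condition on a good pilot, and consider $\omega$ before any reset. Let $W\ge0$ be the supremum in Proposition 3.5(a) with $\alpha=\varepsilon/100$. By (3.13), $\mathbb EW\le C\varepsilon F_*/B$. For large $B$, Markov's inequality gives $W\le\varepsilon F_*/20$ except with probability $10^{-3}$. This includes the case $F_*=0$, where $W=0$ almost surely. Lemma 3.6 now gives
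$$2|X(y-y_*)|\le\tfrac1{50}\big(3\mathcal E(y)+8\varepsilon F_*\big)+2W\le\tfrac12\mathcal E(y)+\tfrac13\varepsilon F_*.$$

Counting the pilot and the reset, each trial is $(\varepsilon/3)$-accurate with probability at least $0.997$. By Hoeffding's inequality, a majority of the trials are accurate with probability at least $1-\delta$. The median, which is continuous and coercive, then satisfies (3.14) with $\gamma=\varepsilon/3$. Comparing its values at its minimizer $\widehat y$ and at $y_*$ gives $\mathcal E(\widehat y)\le6\gamma F_*=2\varepsilon F_*$. □

## 4 The adaptive upper bound

Outside $N_*$, Lemma 3.6 provides the full penalty $\Phi$, so the cheaper case (b) of Proposition 3.5 would apply there. The algorithm does not know $N_*$, but any set with the same two properties serves equally well. Call $J\subseteq[n]$ a *$\gamma$-cover* if
$$|J|\le48F_*,\qquad\Phi_{J^c}(y-y_*)\le48\big(\mathcal E(y)+\gamma F_*\big)\quad(y\in Y). \tag{4.1}$$
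By Lemma 3.6, the empty set is a $1$-cover.

### 4.1 Learning a cover

An accurate surrogate yields a cover without further labels and without an estimate of $F_*$.

**Lemma 4.1 (Cover selection).** *If $\widehat F$ is $\gamma$-accurate, then every set $J$ minimizing*
$$\Gamma(J):=\gamma|J|+\sup_{y,y'\in Y}\big\{\Phi_{J^c}(y-y')-8\widehat{\mathcal E}(y)-8\widehat{\mathcal E}(y')\big\}$$
*is a $\gamma$-cover.*

*Proof.* By Lemmas 3.1(i) and 3.6 and by (3.14),
$$\Phi_{N_*^c}(y-y')\le4\mathcal E(y)+4\mathcal E(y')\le8\widehat{\mathcal E}(y)+8\widehat{\mathcal E}(y')+16\gamma F_*.$$
A minimizer therefore has $\Gamma(J)\le\Gamma(N_*)\le24\gamma F_*$. The supremum in $\Gamma$ is nonnegative, as one sees by taking $y=y'$ at a minimizer of $\widehat F$. Hence $|J|\le24F_*$. Taking $y'=y_*$ and using (3.14) gives
$$\Phi_{J^c}(y-y_*)\le24\gamma F_*+8\widehat{\mathcal E}(y)+8\gamma F_*\le12\mathcal E(y)+48\gamma F_*.\qquad\square$$

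### 4.2 Algorithm and analysis

Assume $\varepsilon\le1/64$. We will obtain $\mathcal E(\widehat y)\le4\varepsilon F_*$, and Theorem 2.2 then follows by running the algorithm with $\varepsilon/32$. Put
$$\rho_s:=\varepsilon^{-(2/3)^s},\qquad\gamma_s:=\varepsilon\rho_s,$$
and let $s_*$ be the first index with $\rho_{s_*}\le2$. Then $\gamma_0=1$, $\gamma_{s_*}\le2\varepsilon$, and $s_*=O(\log\log(1/\varepsilon))$. Also
$$\sum_{s<s_*}\rho_s^{-1/6}\le\sum_{l\ge0}2^{-(3/2)^l/6}\le C. \tag{4.2}$$

**Adaptive algorithm.** Run the pilot once and set $J_0=\emptyset$. For $s=0,\dots,s_*-1$, do the following with fresh randomness and a large absolute constant $B$.

1. Sample $J_s^c$ at rates $M_s\pi^{\rm quad}$, where $M_s:=B\varepsilon^{-1}\rho_s^{-1/6}$. Use the scores of the restriction of $Y$ to $J_s^c$, with $\Lambda=\varepsilon^{-1/6}$.
2. Sample $J_s$ at rates $M'_s\pi^{\rm lin}$, where $M_s':=M_s/\varepsilon$. Use the scores of the restriction of $Y$ to $J_s$, with $\Lambda=2n$.
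3. Form (3.11) from these weights. Choose $J_{s+1}$ as in Lemma 4.1 with $\gamma=\gamma_{s+1}$.

Return a minimizer $\widehat y$ of the last surrogate.

*Proof of Theorem 2.2.* Condition on a history in which the pilot is good and $J_s$ is a $\gamma_s$-cover. Apply Proposition 3.5(b) on $J_s^c$ and Proposition 3.5(a) on $J_s$, with respective parameters
$$\alpha=\frac{\gamma_{s+1}}{768\,\gamma_s}=\frac{\rho_s^{-1/3}}{768},\qquad\alpha'=\frac{\gamma_{s+1}}{768}.$$
The condition in (b) holds for large $B$, since $\rho_s\le1/\varepsilon$ gives
$$\alpha^2M_s=768^{-2}B\varepsilon^{-1}\rho_s^{-5/6}\ge768^{-2}B\varepsilon^{-1/6}.$$

Let $y=y_*+t$. The penalty on $J_s$ is at most
$$\sum_{j\in J_s}|t_j|\le\Phi(t)+|J_s|/2\le2\mathcal E(y)+28F_*.$$
Together with (4.1), this shows that each of the two weighted penalties is at most $(\mathcal E(y)+\gamma_{s+1}F_*)/16$. If $W\ge0$ is the sum of the two suprema in (3.7), then
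$$2|X(t)|\le\tfrac14\big(\mathcal E(y)+\gamma_{s+1}F_*\big)+2W.$$
By (3.13),
$$\mathbb EW\le CF_*\Big(\frac1{\alpha M_s}+\frac1{\alpha'M_s'}\Big)\le\frac{C\varepsilon\rho_s^{1/2}}BF_*=\frac{C\rho_s^{-1/6}}B\,\gamma_{s+1}F_*.$$

Markov's inequality shows that the new surrogate is $\gamma_{s+1}$-accurate except with probability $C\rho_s^{-1/6}/B$. When it is accurate, $J_{s+1}$ is a $\gamma_{s+1}$-cover. By (4.2), these failure probabilities sum to at most $10^{-3}$ for large $B$. If no failure occurs, (3.14) gives $\mathcal E(\widehat y)\le2\gamma_{s_*}F_*\le4\varepsilon F_*$.

For every history, the two score vectors in round $s$ have masses $O(rL)$ and $O(r)$. By (4.2), the expected total number of labels, including the pilot, is $O(rL/\varepsilon+r/\varepsilon^2)$. Stop with an arbitrary output if the count would exceed $1000$ times this bound. The total failure probability is at most $3\cdot10^{-3}$. If the budget is at least $n$, read every label instead. □

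## 5 Matching lower bounds

We describe one family of designs and then place two different hard responses on it.

### 5.1 A design with separated scales

Put $\lambda:=\lceil10/\varepsilon\rceil$. Given a positive integer $N$ with $2rN\le n$, let $K\ge1$ be the largest integer such that $2rN\lambda^{3(K-1)}\le n$. Thus
$$n/r<2N\lambda^{3K}. \tag{5.1}$$
For $i\in[r]$ and $0\le k<K$, create a group $G_{i,k}$ of $N_k:=N\lambda^{3k}$ rows, each equal to $\lambda^{-2k}$ times the $i$-th standard basis vector. Pad with zeros to obtain an $n\times d$ matrix of rank $r$. Let $Q_{i,k}$ count the queries made in $G_{i,k}$.

**Lemma 5.1 (Weak interaction).** *Suppose $b$ is supported on $G_{i,k}$. Let $x_i=\lambda^{2k}s$ with $|s|\le1$, and let the other coordinates of $x$ vanish. Then the prediction on $G_{i,k}$ is $s$, and all other rows contribute at most $\varepsilon|s|N_k/6$ to $F_b(x)$.*

*Proof.* A group $G_{i,l}$ with $l\ne k$ contributes $N_lH(\lambda^{2(k-l)}s)$. For $l<k$, this is at most $N_k\lambda^{l-k}|s|$, by $H(t)\le|t|$. For $l>k$, it is at most $N_k\lambda^{k-l}s^2/2$, by $H(t)\le t^2/2$. The total is at most $3N_k|s|/(2(\lambda-1))$, and $\lambda-1\ge9/\varepsilon$. □

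### 5.2 Proof of the lower bounds

*Proof of Theorem 2.3(a).* We use [14, Theorem 2.2]. It states that, for the same range of $n,d,r,\varepsilon$, some rank-$r$ design forces $\sup_b\mathbb EQ\ge c\min\{n,r/\varepsilon^2\}$ for every algorithm with success probability $0.99$.

Take $N=\lceil1/\varepsilon\rceil$. If $2rN>n$, that theorem already gives $cn$. Otherwise (5.1) gives $L=O(K)$. It then suffices to prove the bound $crK/\varepsilon$ and to choose the harder of the two designs.

On $b=0$ the optimum is zero, so the algorithm returns $A\widehat x=0$ with probability at least $0.99$. Fix a group $G_{i,k}$, and put $\beta:=\lceil4\varepsilon N_k\rceil/N_k\in[4\varepsilon,5\varepsilon]$. Let $b'$ be the indicator of a uniformly random set of $\beta N_k$ rows of this group. Then $F_{b'}(0)=\beta N_k/2$. Lemma 5.1 with $s=\beta$ gives
$$\min F_{b'}\le(1-\beta+\varepsilon/3)F_{b'}(0)<(1+\varepsilon)^{-2}F_{b'}(0).$$
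Hence any output with $A\widehat x=0$ fails on $b'$.

With the same seed, the runs on $0$ and $b'$ agree unless the run on $0$ queries the support of $b'$. This has probability at most $\beta\,\mathbb EQ_{i,k}$, where the expectation refers to $b=0$. Therefore $0.01\ge0.99-5\varepsilon\,\mathbb EQ_{i,k}$. Summing over the groups gives $\mathbb EQ\ge rK/(6\varepsilon)$ on $b=0$. □

*Proof of Theorem 2.3(b).* The argument works for every $\varepsilon\le1/16$. Put $\ell:=\log(1/\delta)$ and $N:=\lceil\ell/\varepsilon^2\rceil\le2\ell/\varepsilon^2$.

*Large pools: $2rN\le n$.* From (5.1) and $\ell\le5\sqrt{n/r}$ we get $\sqrt{n/r}<20\varepsilon^{-2}\lambda^{3K}$. Hence $L=O(K)$.

Fix a group $G_{i,k}$ and a sign $S\in\{\pm1\}$. Give the group independent labels in $\{\pm2\}$ with mean $2\beta S$, where $\beta:=8\varepsilon$. Set all other labels to zero. Let $2\overline\beta$ be the average label in the group. By Hoeffding's inequality, $S\overline\beta\ge4\varepsilon$ except with probability $e^{-8\varepsilon^2N}\le\delta$.

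At prediction $s$ with $|s|\le1$, the group's loss equals $N_k(3/2-\overline\beta s)$. By convexity, it is at least this for every $s$. If $S\overline\beta\ge4\varepsilon$, Lemma 5.1 with $s=S$ gives
$$\min F_b\le N_k(3/2-4\varepsilon+\varepsilon/6)<(1+\varepsilon)^{-2}\cdot\tfrac32N_k.$$
On the same event, any $x$ with $Sx_i\le0$ has loss at least $3N_k/2$. Thus the sign of $\widehat x_i$ identifies $S$ with error probability at most $2\delta$ under either hypothesis.

The query set does not depend on the response. The two laws of the seed and the observed labels therefore have relative entropy
$$D=\mathbb EQ_{i,k}\cdot\beta\log\frac{1+\beta}{1-\beta}\le256\,\varepsilon^2\,\mathbb EQ_{i,k}.$$
The Bretagnolle–Huber inequality [17, Lemma 2.6] says that the two error probabilities of any test sum to at least $e^{-D}/2$. Hence $D\ge\log(1/(8\delta))\ge\ell/2$. The quantities $\mathbb EQ_{i,k}$ are the same for all responses, so we may sum over the groups:
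$$\mathbb EQ\ge\frac{rK\ell}{512\,\varepsilon^2}. \tag{5.2}$$

*Small pools: $2rN>n$.* Put $\varepsilon':=\sqrt{4r\ell/n}>\varepsilon$. The algorithm also succeeds at accuracy $\varepsilon'$. If $\varepsilon'\le1/16$, the pool is large for $\varepsilon'$, and (5.2) gives $\mathbb EQ\ge n/2048$.

Otherwise $n/r<1024\ell\le5120\sqrt{n/r}$, so $n=O(r)$. Use an $r\times r$ identity matrix padded with zeros. Compare $b=0$ with the response whose only nonzero entry is $b_i=1$, for $i\le r$. Both must be fitted exactly, so row $i$ is queried with probability at least $0.98$. Hence $\mathbb EQ\ge0.98r\ge cn$. □

## 6 Related work and limitations

**Active regression.** The closest predecessor is [14], whose model and approximation criterion we keep. It combines the pilot framework of [13] with the multiscale sparsifier of Jambulapati, Lee, Liu, and Sidford [9]. The idea of preserving differences of objective values also appears in [3, 15]. Biased-coin lower bounds are used in [3, 14, 15], and hiding a few nonzero labels is a standard device in this literature. Multiscale designs were used in [13] to bound total sensitivity from below. Section 5 separates the scales by a power of $1/\varepsilon$, which produces the denominator in $L$.

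**Tools and the contribution boundary.** Sampling scores defined through a Gibbs measure appear in [8]. Lemma 3.2 is analogous to the leverage-reducing reweighting of Cohen et al. [5], and retiring rows layer by layer resembles the peeling argument of [18]. Lemma 3.4 combines the contraction principle [10], in its offset form [12], with PAC-Bayesian smoothing [1, 2]. Symmetrization that retains a negative empirical term follows Liang, Rakhlin, and Sridharan [11]. Control variates and median amplification are classical.

The linear-size sparsifiers of [6, 16] concern homogeneous losses on a known subspace, so they do not by themselves handle hidden labels. We use [16] only at constant accuracy, inside the pilot. The steps contributed here are Proposition 3.5 with its scores, the cover selection of Lemma 4.1, the passage from $\ell_1$ to Huber weights in Appendix A.2, and the lower bounds that match them.

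**Limitations.** Our bounds concern labels only. The algorithms use fixed points and nonconvex minimization, and we make no running-time claim. We do not show that $O(\log\log(1/\varepsilon))$ rounds are necessary. The optimal dependence on $\delta$ is established only for nonadaptive algorithms, in the range of Theorem 2.3(b).

## References

[1] J.-Y. Audibert and O. Catoni. Robust linear least squares regression. *The Annals of Statistics*, 39(5), 2011.

[2] O. Catoni. *PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning*. IMS, 2007. arXiv:0712.0248.

[3] X. Chen and M. Dereziński. Query complexity of least absolute deviation regression via robust uniform convergence. In *COLT*, 2021. arXiv:2102.02322.

[4] X. Chen and E. Price. Active regression via linear-sample sparsification. In *COLT*, 2019. arXiv:1711.10051.

[5] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. In *ITCS*, 2015.

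[6] F. Dai and E. Kosov. Linear-size simultaneous equal-weight sampling discretization in $L_p$ for $0<p\le2$. Preprint, 2026. arXiv:2612.13781.

[7] P. J. Huber. Robust estimation of a location parameter. *The Annals of Mathematical Statistics*, 35(1):73–101, 1964.

[8] A. Jambulapati, J. R. Lee, Y. P. Liu, and A. Sidford. Sparsifying sums of norms. In *FOCS*, 2023.

[9] A. Jambulapati, J. R. Lee, Y. P. Liu, and A. Sidford. Sparsifying generalized linear models. In *STOC*, 2024. arXiv:2311.18145.

[10] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[11] T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. In *COLT*, 2015. arXiv:1502.06134.

[12] R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research*, 4, 2003.

[13] C. Musco, C. Musco, D. P. Woodruff, and T. Yasuda. Active linear regression for $\ell_p$ norms and beyond. In *FOCS*, 2022. arXiv:2111.04888.

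[14] *Near-Optimal Label Complexity for Active Huber Regression*. AI-generated manuscript from the research pipeline of C. Liu and H. Li.

[15] A. Parulekar, A. Parulekar, and E. Price. $\ell_1$ regression with Lewis weights subsampling. In *APPROX/RANDOM*, 2021. arXiv:2105.09433.

[16] V. Reis and T. Rothvoss. Linear-size $\ell_1$ sparsifiers. Preprint, 2026. arXiv:2606.28147.

[17] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[18] K. Varadarajan and X. Xiao. A near-linear algorithm for projective clustering integer points. In *SODA*, 2012.

## A Technical details for the upper bounds

### A.1 Scalar calculations

*Proof of Lemma 3.1.* (i) Each function has the form $f(t)=\varphi(t^2)$ with $\varphi$ concave and $\varphi(0)=0$. Concavity and subadditivity give
$$f(y+t)+f(y-t)\le2\varphi(y^2+t^2)\le2f(y)+2f(t).$$

(ii) On $(0,\infty)$, the ratio $H(t)/t$ is nondecreasing and $H(t)/t^2$ is nonincreasing. The other inequalities follow by inspecting the two pieces of $H$.

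(iii) Almost everywhere, $H''\ge0$, and $H''=1$ on $[y-1/2,y+1/2]$. Integrating twice bounds the left side below by $H(2t)/4\ge H(t)/2$.

(iv) First let $\sigma=1$. If $|t|\le1$, the sum equals $2t^2$. Otherwise it equals
$$\sum_{U<|t|}\sqrt{U|t|}+\sum_{U\ge|t|}\frac{t^2}U\le\Big(\frac1{1-2^{-1/2}}+2\Big)|t|\le6|t|.$$
In both cases it is at most $12H(t)$. For general $\sigma\ge1$, this gives the bound $12\sigma H(t/\sigma)\le12H(t)$. □

### A.2 Sparse dominating weights

Here $Y\subseteq\mathbb R^n$ has dimension $r$, and $\Phi_w(t)=\sum_jw_jH(t_j)$. We use the following result of Reis and Rothvoss [16, Theorem 1], taken at accuracy $1/3$ with the weights multiplied by three.

**Lemma A.1 (Imported $\ell_1$ sparsifier).** *For every subspace $Z\subseteq\mathbb R^m$ there is $v\ge0$, with $O(\dim Z)$ nonzero entries, such that $2\|y\|_1\le\sum_jv_j|y_j|\le4\|y\|_1$ for all $y\in Z$.*

Taking second differences at a minimizer converts this into a Huber inequality for most rows, valid at all scales simultaneously.

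**Lemma A.2 (Dominating most rows).** *For every $S\subseteq[n]$ there are a set $S'\subseteq S$ with $|S'|\le|S|/4$ and weights $w\ge0$ supported on $O(r)$ elements of $S$, such that $\|w\|_1\le128|S|$ and $\Phi_{S\setminus S'}\le\Phi_w$ on $Y$.*

*Proof.* Apply Lemma A.1 to the span of $Y|_S$ and the all-ones vector. The resulting weights satisfy $\|v\|_1\le4|S|$. On $Y|_S$, define
$$G(y):=\sum_{j\in S}v_jH_{1/16}(y_j)-\Phi_S(y).$$
By Lemma 3.1(ii), $G(y)\ge\|y\|_1-|S|/8$, while $G(0)=0$. So $G$ has a minimizer $y$, and $\|y\|_1\le|S|/8$. The set $S':=\{j\in S:|y_j|>1/2\}$ has at most $|S|/4$ elements.

For any $t\in Y|_S$, apply Lemma 3.1(i) to the positive terms of $G$. For the negative terms, use Lemma 3.1(iii) on $S\setminus S'$ and convexity on $S'$. This gives
$$0\le\tfrac12\big(G(y+t)+G(y-t)\big)-G(y)\le\sum_jv_jH_{1/16}(t_j)-\tfrac12\Phi_{S\setminus S'}(t).$$
Since $H_{1/16}\le16H$, the weights $w=32v$ suffice. □

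**Lemma A.3 (Random dominating weights).** *There is a finitely supported distribution on vectors $w\ge0$ such that $\mathbb Ew_j\le514$ for every $j$. Every vector in its support has at most $Cr\log(2n/r)$ nonzero entries and satisfies $\Phi_w\ge\Phi$ on $Y$.*

*Proof.* Let $\mathcal W$ be the set of nonnegative vectors with the last two properties. We first show that each cost vector $h\ge0$ admits some $w\in\mathcal W$ with
$$\langle h,w\rangle\le513\|h\|_1. \tag{A.1}$$

Order the rows so that $h_1\ge\dots\ge h_n$, and put $B_k:=\{j\le n:2^kr<j\le2^{k+1}r\}$ for $k\ge0$. Process the nonempty blocks in decreasing order of $k$. At step $k$, apply Lemma A.2 to $S_k:=B_k\cup S'_{k+1}$, where $S'_{k+1}$ is the exceptional set of the previous step and is initially empty. By induction $|S_k|\le2^{k+1}r$, and every index in $S_k$ exceeds $2^kr$.

Add the weights from all steps, together with unit weights on $[r]\cup S'_0$. Every row is dominated at some step, and there are $O(\log(2n/r))$ steps. Hence the sum $w$ belongs to $\mathcal W$. Since
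$$2^{k-1}r\,h_{2^kr}\le\sum_{2^{k-1}r<j\le2^kr}h_j,$$
we obtain
$$\langle h,w\rangle\le\|h\|_1+\sum_{k:B_k\ne\emptyset}128\cdot2^{k+1}r\,h_{2^kr}\le513\|h\|_1.$$

Now suppose that $\operatorname{conv}\mathcal W$ is disjoint from the open convex set $(-\infty,514)^n$. Separating the two sets gives a nonzero $h\ge0$ with $\langle h,w\rangle\ge514\|h\|_1$ for every $w\in\mathcal W$, contradicting (A.1). So some finite convex combination of members of $\mathcal W$ has every coordinate below $514$. Its coefficients define the required distribution. □
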